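\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Arbitrary Dependence of the Infection Level\\ on the Learning Rate of Selfish Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users give up their protection when they learn that an epidemic is not widespread. Theodorakopoulos, Le Boudec and Baras showed that, under uniform mixing, faster learning therefore raises the equilibrium level of infection. They observed the same effect on a measured contact trace. We ask how much of this law is independent of the contact pattern.

For identical, strictly rational users with learning rate $\gamma$, disinfection rate $\delta$ and threshold $I^*$, a steady infection level cannot exceed $\min\{I^*,\gamma/(\gamma+\delta)\}$. We prove that every continuous curve under this bound, on a compact range of positive learning rates, is realized to any accuracy by a periodic contact trace. The level is held, from a suitable initial state, for a time exponential in the number of users. When disinfection is sufficiently fast compared with learning, static networks suffice, even undirected and unweighted ones of bounded degree. On such networks the mean level, divided by $\gamma/(\gamma+\delta)$, can approximate any continuous function with values in $[0,1]$. Where that function vanishes, the epidemic ends in logarithmic time from every initial state.
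\end{abstract}

\section{Introduction}
Advisories about malware and diseases let people adapt their precautions to the current risk. Precautions are costly, so news of a low risk leads people to abandon them. Whoever issues the advisories would like to know whether informing users more often helps or hurts.

Theodorakopoulos, Le Boudec and Baras \cite{tlb} gave a striking answer. Their users learn the infected fraction at rate $\gamma$, and strictly rational users choose protection when it exceeds a threshold $I^*$. Suppose that users meet uniformly at random at rate $\beta$ and are disinfected at rate $\delta<\beta$. Then the infection level of a large population converges to
\[
\min\Big\{I^*,\ \Big(1-\frac{\delta}{\beta}\Big)\frac{\gamma}{\gamma+\delta}\Big\},
\]
which increases with $\gamma$ until it reaches $I^*$. The explanation is that faster learning shortens the periods of protection. This explanation makes no reference to uniform mixing, and the simulations of \cite{tlb} on a human mobility trace show the same trend. It is natural to expect a law that holds for all contact patterns, at least approximately.

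We determine which infection curves contact patterns can produce in the exact stochastic model. A flow balance bounds the level by $\min\{I^*,\gamma/(\gamma+\delta)\}$. For periodic contact traces, every continuous curve under this bound can be approximated on any compact range of positive learning rates (Theorem~\ref{thm:trace}). In a static network, nobody schedules the meetings, and every edge transmits at the same rate in both directions. Even there the curve is arbitrary under the bound, provided that $\delta$ is large compared with $\gamma$, for any fixed ratio $\beta/\delta$ (Theorem~\ref{thm:static}). For example, a network can be almost as infected as possible at one learning rate, and lose the epidemic altogether when users learn one percent faster. The same is possible with a factor of a thousand, or with any finite number of alternations.

In our constructions the level stays below $I^*$. This is the regime in which the level in \cite{tlb} is strictly increasing, and in it the model is the SIRS process with immunity lost at rate $\gamma$. In the mean-field SIRS equations on a network, the epidemic threshold does not depend on $\gamma$; see \cite{gatti}. The stochastic process has been studied on lattices \cite{dn,bgs}, on stars and expanders \cite{fgkkp,lny}, on connected stars \cite{gkk}, and on sparse random graphs \cite{ln}. Its lack of a monotone coupling is a recognized obstacle \cite{fgkkp,ln}, and Friedrich et al.\ \cite{fgkkp} point out that an early infection can block a later one. These works give conditions for survival or extinction, whereas we describe the possible dependence of the endemic level on $\gamma$. Closest in spirit is the graph of Candellero and Stauffer \cite{cs}, on which survival in a different growth process is not monotone. Like them, we replace the edges of a base graph by gadgets.

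We borrow three further ideas. Series and parallel amplification comes from Moore and Shannon \cite{ms}. A wave that circulates on a ring with a refractory period is a classical model of cardiac flutter \cite{wr}, and we stop such a wave as a defibrillator would. Our estimates for stars follow the round-by-round analysis of \cite{fgkkp,lny}. The contact patterns are built for the purpose, and their constants are very large. We make no claim about typical measured networks.

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:trace} treats contact traces, and Section~\ref{sec:static} treats static networks.

\section{Model for Contacts and User Behavior}\label{sec:model}
\subsection{Epidemic Propagation}
Each of $N$ users is Susceptible, Infected or Protected, and $I(t)$ denotes the fraction of Infected. Each user has a Poisson \emph{disinfection} clock of rate $\delta$, which turns an Infected user into a Protected one. We consider two contact patterns.
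\begin{itemize}
\item A \emph{trace} is a deterministic list of pairwise meetings with their times. Simultaneous meetings are processed in the listed order. A Susceptible who meets an Infected becomes Infected.
\item A \emph{static network} is a simple undirected graph. Each ordered pair of neighbors has a Poisson \emph{contact} clock of rate $\beta$. When it rings, the first user, if Infected, infects the second, if Susceptible.
\end{itemize}

\subsection{User Behavior}
Users are strictly rational in the sense of \cite{tlb}, with a common threshold $I^*\in(0,1]$. Each has a Poisson \emph{update} clock of rate $\gamma$. At an update, a Protected user becomes Susceptible if $I(t)<I^*$, and a Susceptible user becomes Protected if $I(t)>I^*$. Ties follow any fixed rule. All clocks are independent. The \emph{SIRS process} uses the same clocks, but users always act as if $I(t)<I^*$.

Let $s_v,i_v,p_v$ be the probabilities that user $v$ is in the three states. In the SIRS process $p_v'=\delta i_v-\gamma p_v$. Hence the averages over any interval of length $t$ satisfy
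\begin{equation}\label{eq:flow}
\Big(1+\frac{\delta}{\gamma}\Big)\,\overline{i_v}=1-\overline{s_v}+e,\qquad |e|\le \frac1{\gamma t}.
\end{equation}
In the original process $p_v'\ge\delta i_v-\gamma p_v$, so \eqref{eq:flow} holds with $\le$. Also, nobody leaves the Protected state while $I>I^*$. So $I>I^*$ holds throughout a given interval of length $t$ with probability at most $1/(\delta I^*t)$. Thus no contact pattern sustains a steady level above $\min\{I^*,\gamma/(\gamma+\delta)\}$.

\subsection{Attainable Infection Curves}
Fix $I^*\in(0,1]$, a compact interval $\Gamma\subset(0,\infty)$, and $\epsilon\in(0,1)$.

\begin{theorem}\label{thm:trace}
Let $\delta>0$, and let $f$ be continuous on $\Gamma$ with $0\le f(\gamma)\le\min\{I^*,\gamma/(\gamma+\delta)\}$. There are $c,C,T>0$ such that, for every large $N$, there are a $T$-periodic trace with at most $C$ meetings per user per period and an initial state with the following property. For every $\gamma\in\Gamma$, with probability at least $1-e^{-cN}$,
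\[
|I(t)-f(\gamma)|\le\epsilon\qquad\text{for all } t\in[T,e^{cN}].
\]
\end{theorem}

\begin{theorem}\label{thm:static}
Let $b>0$, and let $f:\Gamma\to[0,1]$ be continuous. For every sufficiently large $\delta$, with $\beta=b\delta$, there are $c,C>0$ and a sequence of connected static networks with $N\to\infty$ users. Each has maximum degree at most $C$ and at most $C$ marked users, and the following hold for every $\gamma\in\Gamma$.
\begin{enumerate}
\item[(a)] If initially the marked users are Infected and all others are Susceptible, then for all $t\in[C\ln N,e^{cN}]$,
\[
\Big|\frac{\gamma+\delta}{\gamma}\cdot\frac1C\int_t^{t+C}\E I(s)\,ds-f(\gamma)\Big|\le\epsilon .
\]
\item[(b)] If $f(\gamma)=0$, then from every initial state the epidemic ends by time $C\ln N$ with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

By a change of time unit, Theorem~\ref{thm:static} applies to any given $\beta$ and $\delta$, with $\Gamma$ scaled down to sufficiently slow learning rates.

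Both proofs use expanders. For a vertex set $S$, let $\mathcal N(S)$ be the set of vertices with a neighbor in $S$. For each $\mu\in(0,1/4)$ there is a $D$ such that, for all large $M$, some connected $D$-regular graph on $M$ vertices satisfies
\begin{equation}\label{eq:exp}
|\mathcal N(S)|\ge\min\{3|S|,(1-\mu)M\}\quad\text{for all } S.
\end{equation}
Indeed, for large even $D$, the nontrivial eigenvalues of a random $D$-regular graph are at most $\mu D$ in absolute value with high probability. Tanner's bound then gives $|\mathcal N(S)|\ge|S|/(\mu^2+|S|/M)$; see \cite{hlw}.

\section{The Users Meet According to a Trace}\label{sec:trace}
We analyze the SIRS process, and check at the end that it stays below $I^*$.

\subsection{Channels}
A group holds a \emph{party} when all its pairs meet at one instant. Suppose that $r$ users, none of them Protected and one of them Infected, start holding parties at a fixed spacing. The infection survives a gap between parties if some member was updated in the preceding gap and has no disinfection in either gap. So it is lost with probability at most $e^{-cr}$ per gap.

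A \emph{channel} is a finite trace on a time interval $[0,d]$, with an input user and an output user. Start with the input Infected and the others Susceptible. The \emph{transmissibility} $a(\gamma)$ is the probability that the output is Infected at the end. Let $\mathcal A$ be the set of uniform limits on $\Gamma$ of transmissibilities.

\begin{lemma}\label{lem:channel}
$\mathcal A$ contains every continuous $\varphi:\Gamma\to[0,1)$.
\end{lemma}
\begin{IEEEproof}
A large group that holds parties, and finally meets a new user, is a \emph{delay} of any desired duration with transmissibility arbitrarily close to $1$. A lone user gives the constants $e^{-\delta d}$. Channels in series give products. Channels in parallel, padded by delays to equal duration, give $1-(1-a)(1-a')$. Here the input first meets both inputs, and both outputs finally meet a new user.

Let $\sigma(\gamma)=\int_0^1\delta e^{-\delta s}e^{-\gamma(1-s)}ds$. This is the probability that a user is Protected one time unit after being infected, and it is strictly decreasing in $\gamma$. Feed the input into a channel of duration $d$ and into a delay of duration $d+1$. Let a new user meet the first output at time $d$ and the second at time $d+1$. If the delay works, this user ends Infected unless the first meeting infected him and he is Protected at the second. So $a\in\mathcal A$ implies $1-\sigma a\in\mathcal A$.

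In particular $\pi=1-\sigma\in\mathcal A$. For $g>0$, the functions
\[
a_k=1-(1-\pi^k)^{\lceil\pi(g)^{-k}\rceil},\qquad a_k'=(1-\sigma a_k)^k
\]
belong to $\mathcal A$. Uniformly away from $g$, we have $a_k\to1\{\gamma>g\}$ exponentially fast, and hence $a'_k\to1\{\gamma<g\}$. Products therefore approximate $(1-e^{-\omega})1_J$, for any $\omega>0$ and any interval $J$. The approximation is uniform away from the endpoints of $J$ and takes values in $[0,1-e^{-\omega}]$.

Finally, $-\ln(1-\varphi)$ is within $2\omega$ of a finite sum $\omega\sum_j1_{J_j}$, where the intervals have distinct endpoints. The corresponding channels in parallel approximate $\varphi$ within $O(\omega)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:trace}}
Assume $\epsilon<I^*$, and put $f_0=(f-\epsilon/2)_+$. Choose a channel of integer duration $d$ whose transmissibility is within $\epsilon/20$ of $(1+\delta/\gamma)f_0$.

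A \emph{cell} consists of this channel and a group of $k$ further users. Its cycle has length $T=d+k^2+k$. First the channel runs, and its output meets the whole group. Then the group holds a party every $h$ time units, for a time $k^2$. Then the cell rests for a time $k$.

In an \emph{ideal} cycle, the input starts Infected and everyone else starts Susceptible. If the output is Infected, the group keeps the infection through all its parties with probability $1-o(1)$ as $k\to\infty$. Each member is then Susceptible with probability at most $\gamma h+o(1)$. By the equation $p_v'=\delta i_v-\gamma p_v$, his probability of being Infected relaxes to $\gamma/(\gamma+\delta)+O(h)+o(1)$.

Take $M$ cells, and start cell $j$ at time $j\bmod T$. Choose $h$ small and then $k$ large. With ideal cycles, the expected level is then within $\epsilon/10$ of $f_0$ at all times $t\ge T$, and at most $f_0+\epsilon/10$ earlier.

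To supply the inputs, give each cell a \emph{register} of $r$ users, all initially Infected. All other users start Susceptible. At the start of a cycle, the input meets all members of its register. Place the registers on a graph satisfying \eqref{eq:exp} with $\mu=\epsilon/(40T)$. At each integer time, every two adjacent registers hold a joint party.

Call a register good at time $t$ if some member has an update in $(t-1,t)$ and no disinfection in $(t-1,t+1]$. For $t=0$ no update is required. A good register with an infected neighboring register at time $t$ is infected throughout $[t,t+1]$. Some $r=O(\ln k)$ makes each register good with probability at least $1-\mu/2$, independently of the others. Hence, except with probability $e^{-cM}$, at most $\mu M$ registers are bad at each integer time up to $e^{cM}$. By \eqref{eq:exp} and induction, at most $2\mu M$ registers are uninfected at each of these times.

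A cycle is ideal if its register is infected and the cell is entirely Susceptible when the cycle starts. The first condition fails for at most $2\mu TM=\epsilon M/20$ of the cycles in progress. The second holds if every member of the cell had a disinfection followed by an update during the preceding rest. This has probability $1-O(ke^{-ck})$, independently across cells. For large $k$, the registers form an arbitrarily small part of the population. The $O(1)$ leftover users have no meetings.

The ideal cycles of different cells are independent. Apply Hoeffding's inequality just before and just after each meeting time; between these times the level is monotone. After decreasing $c$, with probability at least $1-e^{-cN}$ we have $|I(t)-f_0|<\epsilon/2$ on $[T,e^{cN}]$, and $I(t)<f_0+\epsilon/2\le I^*$ on $[0,e^{cN}]$. On this event the original process equals the SIRS process. \hfill$\blacksquare$

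\section{The Users Are on a Static Network}\label{sec:static}
The basic gadget is a \emph{wheel}: a ring that stores the infection as a circulating wave, joined by long paths to two stars. Occasionally the wave ignites a star. If learning is fast enough, the center of the star is reinfected so often that it ignites the ring at many points almost simultaneously. This destroys the wave. A wheel therefore holds the infection much longer below a cutoff learning rate than above it.

\subsection{Preliminaries}
Fix $0<\gamma_-<\gamma_+$ with $\Gamma\subset(\gamma_-,\gamma_+)$. Asymptotic notation refers to $\delta\to\infty$ and is uniform in $\gamma\in[\gamma_-,\gamma_+]$. Put
\[
p=\frac b{1+b},\quad \Lambda=\ln\delta,\quad m=\lceil\Lambda\rceil,\quad \theta=\sqrt\Lambda,\quad\lambda=(\ln\Lambda)^{1/4},\quad u=\delta^{-1/2}.
\]
Thus $p$ is the probability that a user contacts a given neighbor before being disinfected. Note that $e^{O(\lambda^3)}=\Lambda^{o(1)}$. A probability is \emph{negligible} if it is $O(\Lambda^{-2})$. A \emph{window} is an interval of length $\Lambda^2$ that starts at a stopping time. All estimates are conditional on the past. Until Section~\ref{sec:end} we work with the SIRS process.

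An \emph{infection} of a user is one stay in the Infected state. A stay in progress when observation begins is regarded as starting then. Every other infection has a parent, namely the infection that caused it. A chain of parents and children is a \emph{line}. At each time, a line is located at the user that it infected most recently. We constantly use the fact that \emph{two infections of one user are separated by an update of that user}.

A \emph{trial} starts at a stopping time. It is decided by a set of clocks, chosen at that time, over a bounded subsequent period.

\begin{lemma}\label{lem:trial}
Suppose that no two trials use the same clock at the same time. Suppose also that each succeeds with probability at least $\pi$, given the past at its start. Then the probability that $k$ trials start and fewer than $\pi k/4$ of the first $k$ succeed is at most $e^{-\pi k/4}$.
\end{lemma}
\begin{IEEEproof}
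Let $\chi_i$ indicate the success of trial $i$, which starts at time $T_i$. Consider the martingale that equals $1$ before $T_i$ and $\E[e^{-\chi_i}|\mathcal F_t]/\E[e^{-\chi_i}|\mathcal F_{T_i}]$ afterwards. These martingales have no common jumps, so their product has mean $1$. On the stated event, the product is at least $e^{-\pi k/4}(1-\pi/2)^{-k}\ge e^{\pi k/4}$.
\end{IEEEproof}

The rest of the network acts on a set $U$ of users through a predictable \emph{input}. The input specifies which contacts from outside are infectious. In the original process it also specifies the decisions taken at updates.

\begin{lemma}\label{lem:region}
Let $U_1,\dots,U_k$ be disjoint. Let $E_i$ be a finite Boolean combination of events of the form ``the state of $U_i$ visits a given set during a given bounded interval''. If $\Pr(E_i)\le\zeta$ for every input to $U_i$, then $\Pr(\bigcap_iE_i)\le\zeta^k$.
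\end{lemma}
\begin{IEEEproof}
With flags that record the visits, $U_i$ is a finite controlled Markov chain. Let $V_i(t,\cdot)$ be the largest probability of $E_i$ attainable from time $t$. Along the true process, $V_i$ is a nonnegative supermartingale that starts at a value at most $\zeta$. It jumps only at clocks that act on $U_i$. These sets of clocks are disjoint, so $\prod_iV_i$ is a supermartingale.
\end{IEEEproof}

From now on, the interior vertices of a \emph{path} have degree two in the network.

\begin{lemma}\label{lem:path}
The following hold in both the SIRS process and the original process.
\begin{enumerate}
\item[(a)] On a path $v_0,\dots,v_k$ with $k=O(\Lambda)$, an infection of $v_0$ causes, by lines through the interior, on average at most $2p^k$ infections of $v_k$ and $O(1/\delta)$ infections of $v_0$.
\item[(b)] Consider at most $\delta^A$ paths, each with at most $m$ interior vertices. There is a $K=K(A)$ such that the following holds in a window, except with negligible probability. Each path receives at most $K$ updates in any time $10u$, and no line stays in one interior, or at one end vertex, for longer than $K\Lambda/\delta$.
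\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Put $\nu=\gamma/\delta$ and $r=p+2\nu$. An infection has on average at most $p+\nu$ children at a given neighbor, because each child after the first needs an update. At the location of its parent it has on average at most $\nu$ children. Let $x_j$ and $y_j$ be the mean numbers of descendants that reach $v_j$ from the left and from the right. Then $x_1\le p+\nu$ and
\[
x_{j+1}\le(p+\nu)x_j+\nu y_j,\qquad y_{j-1}\le(p+\nu)y_j+\nu x_j .
\]
For large $\delta$, induction on the number of generations gives $x_j\le r^j$ and $y_j\le\nu r^j/(1-r)$.

(b) The bound on updates follows from a union bound over Poisson variables of mean $O(\Lambda u)$. Given this bound, a line inside one interior makes at most $m+K$ visits in a time $u$. Fix an itinerary, and round its starting time up to a multiple of $1/\delta$. From then on, wait for a disinfection at each vertex of the itinerary in turn. This takes a sum of at most $m+K$ independent exponential times of rate $\delta$, and no line with that itinerary finishes later. There are $\delta^{O(1)}$ itineraries and starting times. A Chernoff bound gives the claim, after enlarging $K$.
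\end{IEEEproof}

An \emph{$R$-star of memory $\tau$} consists of $R$ centers, each adjacent to the same $\lceil e^{\delta\tau}\rceil$ leaves. Only the centers may have other neighbors. A \emph{star} has $R=1$. The \emph{burst} of an infection of a center consists of that infection and its descendants by lines inside the $R$-star.

\begin{lemma}\label{lem:star}
Let $R$ be fixed and $4\le\tau=O(\ln\Lambda)$.
\begin{enumerate}
\item[(a)] The following hold in a window, except with negligible probability. Each infection of a center lasts at most $u$ and contains no update of that center. No infection of a leaf lasts $\tau+1$. If an infection of a center starts at time $t$, then no center stays Susceptible for a time $2u$ within $[t,t+\tau-1]$.
\item[(b)] A burst contains on average at most $e^{O(\tau)}$ infections of centers, and $O(e^{\gamma\tau})$ if $R=1$.
\item[(c)] Let $R=1$ and $\tau=\Theta(\lambda)$. Let the center $z$ be the end $v_0$ of a path with $2\le k=O(\lambda^4)$ edges. A \emph{launch} is an infection of $v_1$ that starts while $v_2,\dots,v_k$ are Susceptible. Suppose that $z$ is Infected at a stopping time $s$. With probability $1-o(1)$, during $[s,s+\theta/2]$ either $v_k$ is Infected at some time, or there are $e^{\gamma\tau-o(\lambda)}$ launches, at least one time unit apart.
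\end{enumerate}
\end{lemma}
Each launch is a trial that infects $v_k$ within a time $u$ with probability at least $p^k$.

\begin{IEEEproof}
(a) The first two statements follow from union bounds. So does the fact that each infection of a center lasts at least $3\delta^{-3}$. For each center $z$ and each multiple $t$ of $\delta^{-3}$, look for a leaf that has:
\begin{itemize}
\item an update in $[t,t+\delta^{-3}]$ and a contact from $z$ in $[t+\delta^{-3},t+2\delta^{-3}]$;
\item no disinfection in $[t,t+\tau-1]$, and a contact to each center in every subinterval of length $u$.
\end{itemize}
Leaves qualify independently, with probability at least $\delta^{-6}e^{-\delta(\tau-1)}$. So one exists for all $z$ and $t$, except with negligible probability. If $z$ is Infected throughout $[t,t+2\delta^{-3}]$, this leaf is Infected from then until $t+\tau-1$. This gives the third statement.

(b) Let $R=1$. After each infection of the center, with probability at least $\frac12e^{-\gamma(\tau+2)}$ the center has no update for a time $\tau+2$ and (a) holds. Then the burst ends. For general $R$, require no update at any center for a time $(R+1)(\tau+2)$. Each center then has at most one infection. So no center is Infected during some period of length $\tau+1$, and the burst ends.

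(c) Consider the first $\lfloor e^{\gamma(\tau-2)}/\lambda\rfloor$ gaps between updates of $z$, counted from $s$. With probability $1-o(1)$ all are shorter than $\tau-2$, and then their total length is $o(\theta)$. By (a), each of these updates is followed within $2u$ by an infection of $z$.

Call a gap good if it is longer than $\sqrt\lambda+1$, and each of $v_1,\dots,v_k$ is updated in it after its first time unit. Since $ke^{-\gamma\sqrt\lambda}\to0$, gaps are good independently with probability $e^{-o(\lambda)}$. Suppose that $v_k$ is never Infected. By Lemma~\ref{lem:path}(b), the vertices $v_1,\dots,v_k$ are Susceptible at the end of each good gap. The next infection of $z$ then causes a launch with probability at least $p/2$. Apply Lemma~\ref{lem:trial}.
\end{IEEEproof}

\subsection{The Wheel}
A \emph{cable} between two vertices consists of $\lceil\delta^4p^{-m}\rceil$ paths with disjoint interiors of $m$ vertices each. It is \emph{ready} if at least half of these interiors are entirely Susceptible.

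Let $\ell=\lfloor\kappa\delta\rfloor$ and $L=J\ell$, for constants $\kappa$ and $J$ chosen below. The \emph{rim} has \emph{hubs} $h_i$, $i\in\mathbb Z/L\mathbb Z$. Consecutive hubs are joined by cables, except that $h_{-1}$ and $h_0$ are joined by a \emph{valve}. The valve has $\lceil\lambda^2\rceil$ vertices, each joined to $h_{-1}$ by a cable and to $h_0$ by an edge. The hub $h_0$ is the \emph{port}. The hubs $h_\ell,h_{2\ell},\dots,h_{(J-1)\ell}$ are the \emph{junctions}.

An \emph{$(a,g)$-brake} is a star of memory $a\lambda/g$ whose center is joined to each junction by a path, called a \emph{spoke}, with $\lceil a\lambda/|\ln p|\rceil$ edges. Fix $0<\xi\le\gamma_-/3$, and put
\[
\eta=\xi/\gamma_+,\qquad X=e^{(1+\eta)\lambda},\qquad T=X\Lambda/\lambda^3 .
\]
A \emph{wheel with cutoff $g\in[\gamma_-,\gamma_+]$} is a rim with a $(1,g)$-brake and a $(1+\eta,\gamma_-/2)$-brake. In this subsection the wheel is isolated. A line is \emph{free} while it avoids the two stars.

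\begin{lemma}\label{lem:reg}
There are constants $K,c_1,C_1$, independent of $\kappa$ and $J$, such that for each fixed $a\in(0,1]$ the following hold in a window, except with negligible probability.
\begin{enumerate}
\item[R1] Any $4K+1$ consecutive hubs receive at most $K$ updates in any time $10u$.
\item[R2] A free line infects a hub in every interval of length $C_1\Lambda/\delta$. It needs at least $c_1\Lambda/\delta$ to cross a cable.
\item[R3] If a hub becomes Infected while one of its cables is ready and the other end is Susceptible, then that end is infected within $C_1\Lambda/\delta$.
\item[R4] In every interval of length $\theta/2$, all vertices of the spokes are updated. So are all interior vertices of at least half of the paths of each cable.
\item[R5] In every interval of length $a\Lambda/(4\gamma_+)$, any $\lceil\delta^a\rceil$ consecutive hubs include one that is not updated.
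\item[R6] In every interval of length $4a\Lambda/\gamma_-$, all members of a prescribed set of $O(\delta^a)$ users are updated.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
R1, R4 and R6 follow from union bounds over a grid of intervals. For R5, a hub has no update in a given interval of twice the stated length with probability at least $\delta^{-a/2}$. So a given set of hubs fails in that interval with probability at most $\exp(-\delta^{a/2})$.

The wheel has at most $\delta^{6+|\ln p|}$ paths. The first part of R2 follows from Lemma~\ref{lem:path}(b), because a line passes a valve vertex at most $K+1$ times in a time $u$. For the second part, count the sequences of contacts that cross some cable within $t=c_1\Lambda/\delta$. Their mean number is at most $\delta^{O(1)}(\beta t)^m/m!\le\delta^{O(1)}(ebc_1)^m$, which is negligible for small $c_1$.

For R3, the infection of the hub lasts at least $\delta^{-3}/\beta$, except with probability $O(\delta^{-3})$. Given such a duration, the Susceptible paths transmit independently, each with probability at least $\frac12\delta^{-3}p^m$. So all of them fail with probability at most $e^{-\delta/4}$. A transmission can be disturbed only if the other end has already been infected, and R2 bounds its duration. The mean number of infections of hubs in a window is $O(\delta\Lambda^2)$, so a union bound applies.
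\end{IEEEproof}

We draw two consequences of R1--R6. Let $w_0,w_1,\dots$ be the indices of the hubs successively infected by a free line, lifted to $\mathbb Z$. By R1 and R2, any $4K+1$ consecutive terms take at least $3K+1$ values. Hence $|w_{i+4K}-w_i|\ge2K$. This difference changes by at most $2$ when $i$ increases by one, so its sign is constant. Thus, for one choice of sign,
\begin{equation}\label{eq:ballistic}
\pm(w_j-w_i)\ge(j-i)/2-6K\qquad\text{for all } i<j .
\end{equation}
In particular, a free line advances at least $\delta t/(3C_1\Lambda)$ hubs in any time $t\ge u$. It goes around the rim within a time $C_2\Lambda$, where $C_2=3C_1J\kappa$.

Second, call an infection of a hub an \emph{arrival} if its line was free during the preceding time $u$. In that time the line infected the $\lceil\delta^{1/3}\rceil$ nearest hubs on one side. By R5, two arrivals at a hub from the same side are either at most $u$ apart, or at least $\Lambda/(13\gamma_+)$ apart. Together with R1, this shows that
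\begin{equation}\label{eq:count}
\text{each hub has $O(1)$ arrivals in any time $\Lambda$.}
\end{equation}

We now fix the constants:
\[
\alpha=\frac{\gamma_-}{120\gamma_+},\quad t_0=\frac{4\alpha\Lambda}{\gamma_-},\quad t_1=\frac{\alpha\Lambda}{8\gamma_+},\quad\kappa=\frac{\alpha}{96C_1\gamma_+},
\]
and an integer $J\ge3$ with $J\kappa c_1>5/\gamma_-$. A free line then advances at least $4\ell$ hubs in a time $t_1$.

A wheel is \emph{clear} if none of its users is Infected. It is \emph{idle} if, in addition, its rim is entirely Susceptible.

\begin{lemma}\label{lem:run}
Let $\gamma\le g-\xi$, and infect the port of an idle wheel with cutoff $g$. With probability $\Omega(\lambda^{-2})$ the wheel \emph{runs}: for a time $3T$, every interval of length $C_2\Lambda$ contains at least one and at most $O(1)$ infections of the port, each lasting at most $u$.
\end{lemma}
\begin{IEEEproof}
First remove the brakes, so that all lines are free. With probability $\Omega(\lambda^{-2})$, the initial infection contacts no valve vertex, and the port has no update in $[0,u]$. Assume this event and R1--R6. Give each infection of a hub its lifted position along its line, starting from $0$. At a given time, let $j$ be the largest position reached so far, and let $\phi$ be the line that reached it first.

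We claim that every infection of a hub so far lies within $O(1)$ positions, and within a time $O(\Lambda/\delta)$, of an infection of a hub on $\phi$. Let $\psi$ be its line, and let $i$ be the position of the last hub infection shared by $\psi$ and $\phi$. It suffices to show that $\psi$ infects fewer than $14K+2$ hubs afterwards. Otherwise, by \eqref{eq:ballistic}, these first $14K+2$ infections cover either $i+1,\dots,i+K+1$ or $i-1,\dots,i-K-1$.

If these positions lie in $[0,j]$, then $\phi$ also covers them, by different infections. By \eqref{eq:ballistic} it does so within $O(1)$ steps of the shared infection. So $K+1$ consecutive hubs are infected twice within a time $u$, contrary to R1. In the remaining case, $i\le K$ and $\psi$ reaches position $-1$ before time $u$. Our initial event excludes this. The claim follows.

Now consider the time at which position $j$ is first reached. Any earlier infection of $h_j$ or $h_{j+1}$ had position at most $j+1-L$. By the claim and R2, it started at least $(J\kappa c_1-o(1))\Lambda$ earlier. By R2, R4 and R6, the hub $h_{j+1}$ is Susceptible and the cable leading to it is ready. By R3, $h_{j+1}$ is then infected. By the claim, this infection has position $j+1$.

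At the valve, the same argument infects all valve vertices, unless the port is infected first. By Lemma~\ref{lem:trial}, they all fail to infect the port with probability $e^{-\Omega(\lambda^2)}$. There are $O(T/\Lambda)=e^{O(\lambda)}$ laps. So the wave persists until time $3T$ with probability $\Omega(\lambda^{-2})$. Then \eqref{eq:ballistic} and \eqref{eq:count} give the statement about the port.

Now restore the brakes. The rim evolves as before until a junction is infected from a spoke. By \eqref{eq:count}, there are $O(X/\lambda^3)$ infections of junctions before this happens and before time $3T$. By Lemmas~\ref{lem:path}(a) and~\ref{lem:star}(b), each of them has a descendant that
\begin{itemize}
\item returns from inside a spoke with probability $O(1/\delta)$;
\item reaches the second star with probability $O(1/X)$;
\item reaches a junction through the first star with probability $O(e^{-\lambda}e^{\lambda\gamma/g}e^{-\lambda})=O(1/X)$.
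\end{itemize}
So the rim is disturbed with probability $O(\lambda^{-3})=o(\lambda^{-2})$.
\end{IEEEproof}

\begin{lemma}\label{lem:kill}
Suppose that a wheel has an $(a,g')$-brake with $\gamma\ge g'+\xi$. There is an $H=\Theta(\Lambda)$ such that, from every state, the wheel is clear at time $H$ with probability $\Omega(e^{-a\lambda})$.
\end{lemma}
\begin{IEEEproof}
Put $t_2=2t_0+2C_2\Lambda$ and $H=t_2+3\theta+t_1$. Negligible probabilities are $o(e^{-a\lambda})$, so we may discard the corresponding events.

Call a time \emph{calm} if the stars and the interiors of the spokes contain no Infected user. Let $Z$ be the set of the $O(\lambda)$ centers and interior spoke vertices, and let $\tau$ be the larger of the two memories. Consider an interval of length $(|Z|+1)(\tau+3)$ without updates in $Z$. Each member of $Z$ is Infected for a time at most $u$ in it. So it contains a period $\tau+2$ without infection in $Z$, and the end of that period is calm. A given interval of this length has no update in $Z$ with probability $e^{-O(\lambda^3)}=\Lambda^{-o(1)}$. Hence, except with negligible probability, every interval of length $\theta$ in the window contains a calm time.

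After a calm stopping time, all lines are free until a center is infected. By \eqref{eq:count} and R1, the junctions have $O(1)$ infections before this happens and within a time $H$. By Lemma~\ref{lem:path}(a), the stars therefore remain uninfected for a time $H$ with probability $1-O(e^{-\lambda})$.

Let $s$ be the first time after $2t_0$ at which $h_\ell$ becomes Infected after a period $\theta$ without infection. If the stars are uninfected on $[\theta,t_2]$ and the wheel is not clear at $t_2$, then \eqref{eq:ballistic} and \eqref{eq:count} give $s\le t_2$. So, with probability $1-o(1)$, either the wheel is clear at $t_2$, or the following event occurs. We have $s\le t_2$, the stars are uninfected on $[\theta,s]$, and the spoke from $h_\ell$ to the given brake is Susceptible at time $s$, including the center. The last part uses R4.

Given this event, the center is infected by time $s+u$ with probability $\Omega(e^{-a\lambda})$. Condition on that too. We have $e^{a\lambda\gamma/g'-o(\lambda)}e^{-a\lambda}\to\infty$. So, by Lemmas~\ref{lem:star}(c) and~\ref{lem:trial}, with probability $1-o(1)$ every junction is Infected at some time in $[s,s+\theta]$. By the second and third paragraphs, with probability $1-o(1)$ the stars are also uninfected on $[s+2\theta,s+H]$.

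We show that these events force the wheel to be clear at time $s+3\theta+t_1$. Otherwise some free line $\psi$ advances $4\ell$ hubs during $[s+3\theta,s+3\theta+t_1]$. So it infects all hubs within distance $\ell$ of some junction $h$. Let $W$ consist of $\lceil\delta^\alpha\rceil$ consecutive hubs, starting at $h$.

Suppose that some hub of $W$ is Infected during $[s-t_0,s]$. That infection is an arrival, so its line has just infected $\lceil\delta^{1/3}\rceil$ consecutive hubs near $h$. The line $\psi$ infects all of them again within a time $t_0+t_1+4\theta<\Lambda/(12\gamma_+)$. This contradicts R5.

Suppose instead that no hub of $W$ is Infected during $[s-t_0,s]$. By R6 and R4, at time $s$ these hubs are Susceptible and the cables between them are ready. A cable stays ready until one of its ends is infected. The junction $h$ is infected by time $s+\theta$, so by R3 all of $W$ is infected during $[s,s+\theta+u]$. The line $\psi$ infects all of $W$ again within a time $3\theta+t_1<\alpha\Lambda/(4\gamma_+)$. This also contradicts R5.
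\end{IEEEproof}

\subsection{The Network}
Put $\mu=\epsilon/40$. Let $A,B\subset(\gamma_-,\gamma_+)$ be disjoint compact sets, with $A\neq\emptyset$. We build a \emph{module} that is endemic for $\gamma\in A$ and not for $\gamma\in B$.

Choose $\xi\le\gamma_-/3$ such that $\operatorname{dist}(A,B)\ge10\xi$ and $\max A+2\xi\le\gamma_+$. Let $\mathcal G$ be the set of multiples of $\xi$ in $A+[\xi,2\xi]$. Every $\gamma\in A$ lies in $[g-2\xi,g-\xi]$ for some $g\in\mathcal G$. Every $\gamma\in B$ is at distance at least $8\xi$ from $\mathcal G$.

Take a graph on $M$ vertices that satisfies \eqref{eq:exp}. Replace each vertex by a star of memory $\tau_0=\eta\lambda/(2\gamma_+)$, and call its center a \emph{site}. Replace each edge $xy$ by
\begin{equation}\label{eq:Delta}
\Delta_g=\big\lceil q^{-2}X^{-1}e^{-(g-3\xi)\tau_0}\big\rceil
\end{equation}
wheels with cutoff $g$, for each $g\in\mathcal G$. The port of each wheel is joined to $x$ and to $y$ by paths called \emph{feeders}. Their length $k$ is chosen so that $q=p^k=\Theta(\Lambda^{-4})$.

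Most users belong to \emph{reservoirs}. A reservoir is an $R$-star of memory $3\ln\Lambda/\gamma_-$, where $R$ is a large constant that depends only on $\mu$, $b$ and $\gamma_\pm$. Let $Q=\Lambda^{O(1)}$ bound its mean burst, as in Lemma~\ref{lem:star}(b). Choose $k'$ with $q'=p^{k'}=\Theta(1/(\Lambda Q))$, and put $\Delta'=\lceil1/(\lambda q')\rceil$. Take $M$ to be a multiple of $\Delta'$, and split the sites into groups of size $\Delta'$. Give each group a reservoir. Join one center of that reservoir to every site of the group by a path with $k'$ edges.

The degrees do not depend on $M$. A reservoir has $e^{\Theta(\delta\lambda^4)}$ leaves, and there are $e^{O(\delta\lambda)}$ other users per group. So the leaves of the reservoirs are all but a fraction $o(1)$ of the users.

Finally, let $n=\lceil2/\epsilon\rceil$. For $i=1,\dots,n$, build a module for
\[
A_i=\{f\ge i/n\}\cup\{\gamma_0\},\qquad B_i=\{f\le(i-1)/n\},
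\]
where $\gamma_0$ is a fixed point of $(\gamma_-,\gamma_+)\setminus\Gamma$. Use the same $M$ and identical reservoirs in all modules. Mark one site in each module, and join consecutive marked sites by paths of the same length as the feeders. This is the network of Theorem~\ref{thm:static}. We fix a large $\delta$ and then let $M\to\infty$. Constants in statements about $N$ may depend on $\delta$.

An \emph{entry} is an infection of a port from a feeder. The ends of a feeder have on average $O(\Lambda^2)$ infections in a window. So Lemma~\ref{lem:path} shows that, from every state,
\begin{equation}\label{eq:entry}
\text{the probability of an entry into a given wheel during $[u,\Lambda^2]$ is negligible.}
\end{equation}
Between entries, a wheel evolves as if it were isolated.

\subsection{Extinction}
\begin{lemma}\label{lem:ext}
Let $\gamma\in B$. From every state, an infection has on average at most $Ce^{-ct}$ descendants, by lines inside the module, that are Infected at time $t$. Here $c$ and $C$ do not depend on $M$. If $\gamma\in B_i$ for all $i$, the same holds for the whole network.
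\end{lemma}
\begin{IEEEproof}
Let $F_g$ be the largest mean number of infections of a port before its wheel, with cutoff $g$, is first clear. Divide time into epochs of length $u+H$. By Lemma~\ref{lem:kill} and \eqref{eq:entry}, the wheel becomes clear in each epoch with conditional probability $\Omega(1/X)$. If $\gamma\ge g+\xi$, this probability is $\Omega(e^{-\lambda})$.

Suppose that R1--R6 hold in an epoch, and that there is no entry after its first $u$ time units. Then every infection of the port after the first $2u$ time units is an arrival, because by R2 a line needs a time $\Omega(\Lambda)$ to come from a star. So the port has $O(1)$ infections in the epoch. In any case it has at most one more infection than updates. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(\Lambda)\cdot O(\Lambda^{-1})$ to the mean. Hence
\[
F_g=O(X)\ \text{ always},\qquad F_g=O(e^{\lambda})\ \text{ if }\gamma\ge g+\xi .
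\]

Call an infection of a site \emph{primary} if its parent is not a leaf. We bound the mean number of next primary descendants of a primary infection, using Lemmas~\ref{lem:path}(a) and~\ref{lem:star}(b). Its burst contains on average $O(e^{\gamma\tau_0})$ infections of the site. Each of these causes on average
\begin{itemize}
\item $O(\Delta_gq^2F_g)$ primary infections through wheels with cutoff $g$;
\item $O(q'^2\Delta'Q)=O(1/\Lambda)$ through its reservoir;
\item $O(q)+\Lambda^{O(1)}/\delta$ through paths between modules and through returns along paths.
\end{itemize}
Returns along paths to a port or to a reservoir change these bounds by a factor $1+o(1)$. By \eqref{eq:Delta}, the product $e^{\gamma\tau_0}\Delta_gq^2F_g$ is $O(e^{-5\xi\tau_0})$ if $\gamma\le g-8\xi$. If $\gamma\ge g+8\xi$, it is $O(e^{\gamma_+\tau_0-\eta\lambda})=O(e^{-\eta\lambda/2})$. So the total mean is below $1/2$, uniformly in the state.

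Stars and wheels become clear in bounded mean time, and lines inside paths have bounded mean progeny. Hence the mean total progeny of any infection is at most a constant $C'$ that does not depend on $M$. Let $e(t)$ be the mean number of its descendants that are Infected at time $t$, and let $e^*(t)$ be the supremum over infections and states. Then $e^*\le C'$ and $\int_0^\infty e\le C'/\delta$. By the Markov property, $e(t)\le C'e(s)$ for $s\le t$. So $te^*(t)\le C'^2/\delta$. Since $e^*$ is submultiplicative, it decays exponentially.
\end{IEEEproof}

\subsection{Survival}
\emph{Block} $t$ is the time interval $[tT,(t+1)T]$. An ordered pair $(x,y)$ of neighboring sites \emph{fails at $t$} if $x$ is Infected at some time in block $t$, and $y$ is Infected at no time in block $t+1$. The \emph{region} of the pair consists of the two stars, together with the wheels and feeders between them.

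\begin{lemma}\label{lem:prop}
Let $\gamma\in A$. From every state, and for every input to its region, a pair fails at $1$ with probability $o(1)$. If its wheels are initially idle, it also fails at $0$ with probability $o(1)$.
\end{lemma}
\begin{IEEEproof}
Choose $g\in\mathcal G$ with $g-2\xi\le\gamma\le g-\xi$, and consider only the wheels with cutoff $g$. Each of the following four steps fails with probability $o(1)$.

\emph{Many wheels are idle.} From time $u$, run isolated copies of the wheels with the same clocks. These copies are independent. By repeated use of Lemma~\ref{lem:kill}, each is clear at time $T/2$ with probability $\Omega(T/(HX))=\Omega(\lambda^{-3})$. It is then idle at time $T$ with probability $1-o(1)$. By \eqref{eq:entry}, on average only $O(\Lambda^{-2}\Delta_g)$ wheels depart from their copies before time $2T$. So $\Omega(\lambda^{-3}\Delta_g)$ wheels are idle at the first time $s\in[T,2T]$ at which $x$ is Infected.

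\emph{Many wheels are entered.} Apply Lemma~\ref{lem:star}(c) to the feeder from $x$ to each of these wheels. By Markov's inequality, its conclusion holds for at least half of them. Apply Lemma~\ref{lem:trial} to the launches that precede the infection of the respective ports. It follows that at least $Y=\Delta_gq\,e^{\gamma\tau_0-o(\lambda)}$ idle wheels are entered during $[s,s+\theta]$.

\emph{Many wheels run.} Each of the first $Y$ such entries starts a trial, which succeeds if the isolated copy of the wheel runs. By Lemmas~\ref{lem:run} and~\ref{lem:trial}, there are $\Omega(\lambda^{-2}Y)$ successes. Discard a wheel if it has a further entry within a time $3T$. Discard it also if its feeder to $y$ violates Lemma~\ref{lem:path}(b), or has a vertex that goes without an update for a time $\theta/2$. These events have negligible probability, since an entry in the first $u$ time units would need an update of the port. So $\Omega(\lambda^{-2}Y)$ running wheels remain.

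\emph{The site $y$ is infected.} In block $2$, the port of each remaining wheel has $\Omega(T/\Lambda)$ infections that follow a period $\theta$ without infection. Suppose that $y$ is not Infected in block $2$. Then at each such infection after time $2T+\theta$, the feeder to $y$ is Susceptible, including $y$. This gives a trial that infects $y$ within a time $u$ with probability at least $q/2$. The number of these trials, multiplied by $q$, is at least
\[
\Delta_gq^2X\,e^{\gamma\tau_0-o(\lambda)}\ge e^{\xi\tau_0-o(\lambda)}\to\infty .
\]
Lemma~\ref{lem:trial} completes the proof for block $1$. For block $0$, omit the first step.
\end{IEEEproof}

\begin{lemma}\label{lem:level}
Let $\gamma\in A$, and start from the state in Theorem~\ref{thm:static}(a). At each time in $[C\ln N,2e^{cN}]$, the expected fraction of Susceptible users in the module is at most $9\mu$.
\end{lemma}
\begin{IEEEproof}
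Put $j_t=\min\{2^t,\lfloor(1-2\mu)M\rfloor\}$. Let $S_0$ consist of the marked site. As long as it is possible, let $S_{t+1}$ consist of the first $j_{t+1}$ sites of $\mathcal N(S_t)$, in a fixed order, that are Infected at some time in block $t+1$.

By \eqref{eq:exp}, $|\mathcal N(S_t)|\ge j_{t+1}+\mu j_t$. So if the construction stops at $S_t$, at least $\mu j_t$ pairs fail at $t$. Among them, at least $\mu j_t/(4D)$ have disjoint regions. They all belong to the set of at most $D^3j_t$ pairs that start in $\mathcal N(\mathcal N(S_{t-2}))$, and this set is known at time $(t-1)T$. For $t\le1$, use instead the pairs that start at distance $t$ from the marked site, and condition on time $0$. By Lemmas~\ref{lem:prop} and~\ref{lem:region}, the construction stops at $S_t$ with probability at most
\[
2^{D^3j_t}\,o(1)^{\mu j_t/(4D)}=o(1)^{j_t}.
\]
We sum over $t$. With probability $1-o(1)$, at least $\lfloor(1-2\mu)M\rfloor$ sites are Infected in each block from $\log_2M$ to $e^M$. In such a block, all but a fraction $5\mu$ of the groups have at least half of their sites Infected.

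Consider a group, and let $z$ be the center of its reservoir that is joined to the sites. Apply Lemma~\ref{lem:star}(c) to each site at the first time in block $t$ at which it is Infected. Then use Markov's inequality and Lemma~\ref{lem:trial}, noting that $\Delta'q'e^{\gamma\tau_0-o(\lambda)}\to\infty$. The probability that half of the sites are Infected in block $t$, but $z$ is not Infected during $[tT,(t+1)T+\theta]$, is therefore $o(1)$.

Once $z$ is Infected, with probability $1-o(1)$ all gaps between its updates during the next $4T$ time units are shorter than $3\ln\Lambda/\gamma_--2$. By Lemma~\ref{lem:star}(a), every update of any of the $R$ centers in that period is then followed within $2u$ by an infection of that center.

Fix a time $r$ in block $t+2$, and put $w=\mu/\gamma_+$. If a leaf is Susceptible at time $r$, then either it was updated in $[r-w,r]$, or it escaped all infections of centers in that interval. The first event has probability at most $\mu$. For large $R$, by Lemma~\ref{lem:trial}, the second event occurs together with the event of the previous paragraph with probability at most $\mu$. Averaging over all users gives the bound $7\mu+o(1)$.
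\end{IEEEproof}

\subsection{Conclusion}\label{sec:end}
It remains to pass from the SIRS process to the original process.

\begin{lemma}\label{lem:below}
In the original process, from every state, $I(t)<I^*$ on $[3u,2e^{cN}]$ with probability at least $1-e^{-cN}$.
\end{lemma}
\begin{IEEEproof}
Consider the region formed by a reservoir, its paths and its sites, with any initial state and any input. With probability $1-o(1)$, no center of the reservoir is updated during $[0,4u]$, and each is Infected for a time at most $u/(2R)$. Since $\Delta'q'=o(1)$, Lemma~\ref{lem:path} shows that with probability $1-o(1)$ no infection reaches the reservoir from a path during $[u,4u]$.

Suppose that these events occur and that a center becomes Infected during $[2u,4u]$. This center was Susceptible until then, and its line has been inside the reservoir since time $u$. So it stayed Susceptible next to an Infected leaf for a total time of at least $u/2$. This has probability at most $Re^{-\beta u/2}$. Otherwise no center is Infected during $[5u/2,4u]$. Then any leaf that is Infected during $[3u,4u]$ had no disinfection in $[5u/2,3u]$.

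Call the reservoir bad if more than a fraction $I^*/4$ of its leaves are Infected at some time in $[3u,4u]$. We have shown that this has probability $o(1)$. By Lemma~\ref{lem:region} and a union bound over sets of reservoirs, the probability that more than a fraction $I^*/4$ of them are bad is exponentially small in $N$. Otherwise $I(t)\le I^*/2+o(1)$ on $[3u,4u]$. Repeat the argument from every multiple of $u$, and take $c$ small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}]
(b) If $f(\gamma)=0$, then $\gamma\in B_i$ for all $i$. By Lemma~\ref{lem:below}, except with probability $e^{-cN}$ the process agrees on $[3u,2e^{cN}]$ with an SIRS process. Apply Lemma~\ref{lem:ext} to each of the at most $N$ users who are Infected at time $3u$.

(a) The degrees are bounded, so the mean number of infections before time $3u$ is bounded independently of $N$. By Lemma~\ref{lem:below}, the original process therefore agrees with the SIRS process until time $2e^{cN}$, with probability tending to $1$ as $N\to\infty$. So it suffices to treat the SIRS process.

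Take $C\ge1/(\mu\gamma_-)$. For each module, average its expected infection level over $[t,t+C]$ and multiply by $1+\delta/\gamma$. By \eqref{eq:flow}, the result is always at most $1+\mu$. If $\gamma\in A_i$, it is at least $1-10\mu$, by \eqref{eq:flow} and Lemma~\ref{lem:level}. If $\gamma\in B_i$, it tends to $0$ as $N\to\infty$. This follows from Lemma~\ref{lem:ext}, because lines enter the module only at its marked site, which has on average at most $1+\gamma$ infections per time unit.

Exactly $\lfloor nf(\gamma)\rfloor$ modules have $\gamma\in A_i$, and all but $\lceil nf(\gamma)\rceil$ have $\gamma\in B_i$. Each module contains a fraction $1/n+o(1)$ of the users. So, for large $N$, the error is at most $1/n+11\mu+o(1)<\epsilon$.
\end{IEEEproof}

\section{Conclusions}
The increase of infection with the learning rate depends on the contact pattern as well as on the selfishness of the users. On periodic traces, the bound $\min\{I^*,\gamma/(\gamma+\delta)\}$ is the only restriction on the continuous curves that can be approximated. On static networks of bounded degree, the bound $\gamma/(\gamma+\delta)$ plays the same role when disinfection is sufficiently fast compared with learning. A recommendation about how often to inform users therefore needs assumptions about their contacts.

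The static construction relies on periods of protection that are much longer than periods of infection. We do not know whether some form of monotonicity holds on all static networks when $\gamma$ is comparable to $\delta$ or larger.

\end{document}
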